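# A Short Existence Proof for Mean Field Departure Time Equilibria in the Generalized Bathtub Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ameli et al. (2022) model departure time choice in a congested city as a mean field game. Their main theorem states that, for every $\varepsilon>0$, the game has an $\varepsilon$-equilibrium whose in-flow has a bounded density. This paper gives a shorter, self-contained proof. We take as the unknown the distance covered by a virtual traveler, and let every user respond to it with an explicit continuous density. Schauder's theorem then solves the traffic dynamics and the equilibrium condition together. The proof needs no set-valued map, no Lipschitz estimate of the cost, and no density bound chosen in advance. The same method gives an exact equilibrium and the optimal numerical factor in the density bound.

*Key words:* departure time user equilibrium; mean field games; bathtub model; Schauder's theorem

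## 1. Introduction

A commuter weighs the time spent in traffic against the penalty for arriving early or late. The traffic results in turn from the choices of all commuters. A departure time user equilibrium is a pattern of departures in which nobody gains by leaving at another time. For any model of congestion, the first question is whether such a pattern exists.

### 1.1. Bathtub models

In a bathtub model, all vehicles share one speed, which depends on how many of them are traveling. Jin (2020) formulated the model for general distributions of trip lengths. Its well-posedness was proved by Ameli et al. (2022) for in-flows with bounded density, and by Huang, Jin, and Zhou (2024) for data that are Lipschitz or of bounded variation. Ameli et al. (2024) remark that the continuity properties of the model could be extended to measures.

A similar equation, with a single trip length, describes re-entrant manufacturing. It was studied by Coron, Kawski, and Wang (2010), and for measure-valued data by Gong and Kawski (2019). Our uniqueness argument adapts an idea of Coron, Kawski, and Wang: exchange the order of integration, and use the fact that little mass exits in a short time.

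### 1.2. Departure time choice problem

Existence results for networks of links were obtained by Meunier and Wagner (2008) and by Han, Friesz, and Yao (2013), among others. Meunier and Wagner use the distributional equilibria of Mas-Colell (1984). They require that the travel time on a link be unaffected by later entrants, which fails in a bathtub. For the generalized bathtub model, Lebacque, Ameli, and Leclercq (2022) formulate a stochastic user equilibrium as a fixed-point problem.

### 1.3. Mean field games

The result considered here is Proposition 6 of Ameli et al. (2022), in the numbering of the arXiv version. Theirs is the only proof of it that we know. It fixes a density bound $G$, solves the dynamics by a contraction in a weighted norm depending on $G$, and derives stability and Lipschitz estimates. It then shows that the admissible measures form a compact set, on which the $\varepsilon$-best-response correspondence is upper semicontinuous and, for large $G$, nonempty. An infinite-dimensional Kakutani theorem concludes the argument.

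We keep two ingredients of that proof: its integral operator, and the idea of spreading users over their nearly optimal departure times. We make two changes.

1. The fixed point is sought among distance functions instead of measures. These functions form a compact convex set that does not involve $G$.
2. Each departure time receives a continuous weight that vanishes when its excess cost reaches $\varepsilon$. The response is then single-valued, and $G$ comes from the maximum of a continuous function on a compact set.

Smoothing a best response is a classical device. Normalized positive parts go back to Nash (1951), and logit weights define the standard quantal response equilibrium (McKelvey and Palfrey 1995). Positive parts suit the present problem because they put no mass on poor choices.

Section 2 defines the problem and Section 3 presents the existence result. Section 4 treats exact equilibria and the size of $G$. The whole proof of the existence result is in Appendices A–C.

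## 2. Problem Definition

**Table 1. List of notations**

| Symbol | Meaning |
|---|---|
| $t_d,\ x,\ t_a$ | Departure time, trip length, desired arrival time |
| $m$ | Demand profile, the law of $(x,t_a)$ |
| $E$ | Disaggregated in-flow measure, the law of $(t_d,x,t_a)$ |
| $F=\mathcal F(E)$ | In-flow measure, the $(t_d,x)$-marginal of $E$ |
| $V$ | Speed as a function of the fraction of active trips |
| $z$ | Characteristic travel distance |
| $a_z,\ J_z,\ r_z$ | Arrival time, cost, and excess cost under $z$ |
| $\lambda,\ \lambda_2$ | Lebesgue measure on $\mathbb R$ and on $\mathbb R^2$ |
| $\mathcal P(\cdot),\ \Rightarrow$ | Borel probability measures, weak convergence |
| $u\wedge v,\ u_+$ | $\min\{u,v\}$, $\max\{u,0\}$ |

Let $\mathcal T_d$ and $\mathcal T_a$ be nonempty compact subsets of $[0,T_{max}]$, and let $\mathcal X=[X_{min},X_{max}]\subset[0,\infty)$. Put $\mathcal Y=\mathcal T_d\times\mathcal X\times\mathcal T_a$. The demand $m\in\mathcal P(\mathcal X\times\mathcal T_a)$ and the cost coefficients $\alpha,\beta,\gamma\ge0$ are given. As in the original proof, the speed function $V:[0,1]\to[V_{min},V_{max}]$ is Lipschitz and $V_{min}>0$. We do not need $V$ to be decreasing.

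**Assumption 1.** *There is a constant $M_m$ with $m(B\times\mathcal T_a)\le M_m\lambda(B)$ for all Borel sets $B\subset\mathcal X$.*

**Assumption 2.** *Every nonempty relatively open subset of $\mathcal T_d$ has positive Lebesgue measure.*

Assumption 1 is that of Ameli et al. (2022). Assumption 2 holds for any finite union of nondegenerate intervals. The original proof uses it tacitly, when it bounds from below the measure of the nearly optimal departure times. Remark 1 shows that it cannot be weakened.

The characteristic travel distance $z(t)$ is the distance covered up to time $t$ by a virtual traveler who starts at time $0$. All trips end by $\bar T=T_{max}+X_{max}/V_{min}$, so the candidates for $z$ form the set

$$
\mathcal K=\big\{z:[0,\bar T]\to\mathbb R\ \big|\ z(0)=0,\ \ V_{min}(t-s)\le z(t)-z(s)\le V_{max}(t-s)\ \text{ for } s\le t\big\}.
$$

This set is nonempty and convex. By the Arzelà–Ascoli theorem, it is compact in the uniform norm.

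For $z\in\mathcal K$, the arrival time, the cost, and the excess cost of a trip are

$$
a_z(t_d,x)=z^{-1}\big(z(t_d)+x\big)\in[t_d,\bar T], \tag{1}
$$

$$
J_z(t_d,x,t_a)=\alpha(a_z-t_d)+\beta(t_a-a_z)_++\gamma(a_z-t_a)_+, \tag{2}
$$

$$
r_z(t_d,x,t_a)=J_z(t_d,x,t_a)-\min_{t\in\mathcal T_d}J_z(t,x,t_a). \tag{3}
$$

## 3. Mean Field Games Framework

The only fixed-point theorem we use is that of Schauder (1930): *a continuous map from a nonempty compact convex subset of a Banach space to itself has a fixed point.*

### 3.1. Dynamics of the System

The trips active at time $s$ form the set

$$
S_s(z)=\{(t_d,x)\mid t_d\le s,\ x>z(s)-z(t_d)\}=\{t_d\le s<a_z\}.
$$

For an in-flow measure $F\in\mathcal P(\mathcal T_d\times\mathcal X)$, the generalized bathtub dynamics are

$$
z=\mathcal U(z,F),\qquad\text{where}\qquad \mathcal U(z,F)(t)=\int_0^tV\big(F(S_s(z))\big)\,ds. \tag{4}
$$

Since $a_z\ge t_d$, the congestion equals cumulative departures minus cumulative arrivals:

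$$
F(S_s(z))=F\{t_d\le s\}-F\{a_z\le s\}. \tag{5}
$$

In particular, the integrand in (4) is measurable, and the bounds on $V$ give $\mathcal U(z,F)\in\mathcal K$. Identity (5) leads to the next two propositions, neither of which requires $F$ to have a density.

**Proposition 1.** *The map $(z,t_d,x)\mapsto a_z(t_d,x)$ is continuous. So is the map $\mathcal U:\mathcal K\times\mathcal P(\mathcal T_d\times\mathcal X)\to\mathcal K$, with the weak topology on measures.*

Appendix A contains the proof.

**Proposition 2.** *For every $F\in\mathcal P(\mathcal T_d\times\mathcal X)$, equation (4) has exactly one solution $z_F\in\mathcal K$. Moreover, two elements of $\mathcal K$ that satisfy (4) on an interval $[0,h]$ agree on that interval.*

Appendix B contains the proof.

Ameli et al. (2022) write (4) on $[0,T_{max}]$. A solution on that interval extends affinely to an element of $\mathcal K$, so it is the restriction of $z_F$. Continuing the dynamics up to $\bar T$ only ensures that late trips have an arrival time. The cost of the game is thus $J(t_d;x,t_a;F)=J_{z_F}(t_d,x,t_a)$.

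### 3.2. Existence of the Equilibrium

Let $\mathcal P_{m,G}$ be the set of in-flow measures $F$ that have the same $x$-marginal as $m$ and satisfy $F\le G\lambda_2$.

**Definition 1.** Let $\varepsilon\ge0$. A measure $E\in\mathcal P(\mathcal Y)$ with in-flow $F=\mathcal F(E)$ is an *$\varepsilon$-mean field equilibrium* ($\varepsilon$-MFE) if its $(x,t_a)$-marginal is $m$ and

$$
E\big\{J(t_d;x,t_a;F)\le J(t;x,t_a;F)+\varepsilon\ \text{ for all }t\in\mathcal T_d\big\}=1 .
$$

The last condition says that $E\{r_{z_F}\le\varepsilon\}=1$. An *MFE* is a $0$-MFE.

We can now state the main theorem of Ameli et al. (2022).

**Proposition 3.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there are a constant $G<\infty$ and an $\varepsilon$-MFE $E^*$ with $\mathcal F(E^*)\in\mathcal P_{m,G}$.*

The proof, in Appendix C, has a direct interpretation. Users are given a forecast $z$. Each draws a departure time with density proportional to $(1-r_z/\varepsilon)_+$, and the resulting in-flow $F_z$ produces the new forecast $\mathcal U(z,F_z)$. A forecast that reproduces itself gives an equilibrium.

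**Remark 1.** Let $\beta,\gamma>0$. If $\mathcal T_d$ violates Assumption 2, the conclusion of Proposition 3 fails for some demand satisfying Assumption 1.

Indeed, choose $t^*\in\mathcal T_d$ and $\eta>0$ such that $I=\mathcal T_d\cap(t^*-2\eta,t^*+2\eta)$ is Lebesgue null. Take $\mathcal T_a=\{t^*\}$ and uniform trip lengths with $\theta:=X_{max}/V_{min}\le\eta$. Leaving at $t^*$ costs at most $(\alpha+\gamma)\theta$, while leaving outside $I$ costs at least $(\beta\wedge\gamma)\eta$. For small $\theta$ and $\varepsilon$, the in-flow of every $\varepsilon$-MFE is therefore carried by the null set $I\times\mathcal X$.

## 4. Further Properties of the Equilibrium

The results of this section are not needed for Proposition 3.

### 4.1. Exact equilibrium

Ameli et al. (2022) obtain an MFE only under the additional hypothesis that the cost extends continuously to all in-flow measures. Propositions 1 and 2 cover all such measures, which allows us to pass to the limit.

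**Proposition 4.** *If $E_n$ is an $\varepsilon_n$-MFE for each $n$ and $\varepsilon_n\to\varepsilon\ge0$, then a subsequence of $(E_n)$ converges weakly to an $\varepsilon$-MFE.*

**Corollary 1.** *An MFE exists, even without Assumptions 1 and 2.*

Both statements are proved in Appendix D.

### 4.2. Size of the regularity constant

A comment following the original theorem proposes the value $G=M_m\mathrm{Lip}(J)/(2\varepsilon)$. We recover it when optimal departures stay away from the ends of $\mathcal T_d$, and correct it in general.

Let $\rho=V_{max}/V_{min}$. By (1), the difference quotients of $a_z$ in $t_d$ lie in $[1/\rho,\rho]$. Hence every $J_z$ is Lipschitz in $t_d$ with constant $\alpha(\rho-1)+\rho\max\{\beta,\gamma\}$.

**Proposition 5.** *Let Assumption 1 hold, let $\mathcal T_d$ be an interval of length $\ell>0$, and let $\varepsilon>0$. Suppose that $L>0$ is a Lipschitz constant of all the functions $J(\cdot\,;x,t_a;F)$ with $F\in\bigcup_G\mathcal P_{m,G}$. Then Proposition 3 holds with*

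$$
G=M_m\max\{L/\varepsilon,\ 1/\ell\}.
$$

*If each of these functions has a minimizer at distance at least $\varepsilon/L$ from both ends of $\mathcal T_d$, it holds with $G=M_mL/(2\varepsilon)$.*

Appendix E contains the proof.

**Remark 2.** In general, the term $L/\varepsilon$ cannot be replaced by $cL/\varepsilon$ with $c<1$. Take $\mathcal T_d=[0,1]$, $\mathcal T_a=\{0\}$, $\gamma>0$, and uniform trip lengths, so that $M_m=1/\lambda(\mathcal X)$. Then $J_z=(\alpha+\gamma)a_z-\alpha t_d$, and its difference quotients in $t_d$ lie between

$$
L_-=(\alpha+\gamma)/\rho-\alpha\qquad\text{and}\qquad L=(\alpha+\gamma)\rho-\alpha .
$$

For $\rho$ near $1$ we have $L_->0$, so in any $\varepsilon$-MFE almost all users leave during $[0,\varepsilon/L_-]$. This forces $G\ge M_mL_-/\varepsilon$, and $L_-/L\to1$ as $\rho\to1$. When $V_{min}$ is large, $L$ is also a Lipschitz constant of the cost in $x$.

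## 5. Conclusion

The existence of a departure time equilibrium in the generalized bathtub model reduces to a fixed point of one explicit continuous map on a compact set of functions of time. Writing congestion as departures minus arrivals supplies the required continuity and uniqueness for arbitrary in-flows. The density bound plays no role in the dynamics, so the tolerance $\varepsilon$ can also be sent to zero.

The proofs of Proposition 3 and Corollary 1 use only the continuity of (2). They therefore apply to any cost that depends continuously on $(t_d,a_z,x,t_a)$. They do not address the uniqueness of the equilibrium or the convergence of iterative algorithms.

## Appendix A: Proof of Proposition 1

Write $\|\cdot\|_t$ for the uniform norm on $[0,t]$. For $z,y\in\mathcal K$ and $t\in[0,\bar T]$, every trip $(t_d,x)$ satisfies

$$
|a_z\wedge t-a_y\wedge t|\le\frac{2}{V_{min}}\|z-y\|_t. \tag{6}
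$$

To see this, we may suppose that $u:=a_z\wedge t<v:=a_y\wedge t$. Then $u=a_z$, so $t_d\le u<v\le t$ and $z(u)-z(t_d)=x\ge y(v)-y(t_d)$. Therefore

$$
V_{min}(v-u)\le z(v)-z(u)\le\big(z(v)-z(t_d)\big)-\big(y(v)-y(t_d)\big)\le2\|z-y\|_t .
$$

Taking $t=\bar T$ in (6) shows that $a_{z_n}\to a_z$ uniformly whenever $z_n\to z$. Each $a_z$ is continuous, so the first claim follows.

Now let $z_n\to z$ and $F_n\Rightarrow F$. By the uniform convergence just proved, the law of $a_{z_n}$ under $F_n$ converges weakly to the law of $a_z$ under $F$. The laws of $t_d$ converge as well. Weak convergence on $\mathbb R$ implies convergence of the distribution functions at every continuity point of the limit (Billingsley 1999). By (5), $F_n(S_s(z_n))\to F(S_s(z))$ for all but countably many $s$. Dominated convergence gives

$$
\|\mathcal U(z_n,F_n)-\mathcal U(z,F)\|_{\bar T}\le\int_0^{\bar T}\big|V(F_n(S_s(z_n)))-V(F(S_s(z)))\big|\,ds\to0. \qquad\square
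$$

## Appendix B: Proof of Proposition 2

A solution exists by Schauder's theorem applied to $\mathcal U(\cdot,F)$.

Let $z,y\in\mathcal K$ satisfy (4) on $[0,h]$, and let $t_0$ be the largest $t\le h$ with $\|z-y\|_t=0$. Suppose that $t_0<h$, and take $t\in(t_0,h]$. The departure term in (5) is the same for $z$ and $y$, so Tonelli's theorem gives

$$
\|z-y\|_t\le\mathrm{Lip}(V)\int_0^t\!\!\int\big|\mathbf 1_{\{a_z\le s\}}-\mathbf 1_{\{a_y\le s\}}\big|\,dF\,ds=\mathrm{Lip}(V)\int|a_z\wedge t-a_y\wedge t|\,dF .
$$

The last integrand vanishes outside $B_t=\{t_0<a_z\wedge a_y<t\}$. Indeed, if $a_z\wedge a_y\ge t$, both of its terms equal $t$. If $a_z\wedge a_y\le t_0$, then $a_z=a_y$ because $z=y$ on $[0,t_0]$. By (6),

$$
\|z-y\|_t\le\frac{2\,\mathrm{Lip}(V)}{V_{min}}\,F(B_t)\,\|z-y\|_t .
$$

As $t\downarrow t_0$, the sets $B_t$ decrease to the empty set, so $F(B_t)\to0$. Hence $\|z-y\|_t=0$ for some $t>t_0$, which contradicts the choice of $t_0$. $\square$

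## Appendix C: Proof of Proposition 3

By Proposition 1, $J_z(t_d,x,t_a)$ is continuous on the compact set $\mathcal K\times\mathcal Y$, hence uniformly continuous. The same is then true of $r_z(t_d,x,t_a)$. Define

$$
w_z=\Big(1-\frac{r_z}{\varepsilon}\Big)_+,\qquad p_z(t_d,x,t_a)=\frac{w_z(t_d,x,t_a)}{\int_{\mathcal T_d}w_z(t,x,t_a)\,dt}. \tag{7}
$$

The denominator is continuous in $(z,x,t_a)$. It is positive by Assumption 2, since $w_z(\cdot,x,t_a)$ is continuous and equals $1$ at a minimizer of the cost. Thus $p$ is continuous on $\mathcal K\times\mathcal Y$. By compactness, it is uniformly continuous and bounded by some constant $C$.

Set

$$
E_z(dt_d,dx,dt_a)=p_z(t_d,x,t_a)\,dt_d\,m(dx,dt_a),\qquad F_z=\mathcal F(E_z).
$$

Since $p_z$ integrates to $1$ in $t_d$, the measure $E_z$ is a probability measure with $(x,t_a)$-marginal $m$. Assumption 1 gives $F_z\le CM_m\lambda_2$, so $F_z\in\mathcal P_{m,G}$ with $G=CM_m$.

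If $z_n\to z$, then $p_{z_n}\to p_z$ uniformly, and so $F_{z_n}\Rightarrow F_z$. By Proposition 1, the map

$$
z\mapsto\mathcal U(z,F_z)
$$

is continuous from $\mathcal K$ to $\mathcal K$. Schauder's theorem gives a fixed point $z^*$.

Put $E^*=E_{z^*}$ and $F^*=F_{z^*}$. Then $z^*=\mathcal U(z^*,F^*)$, so $z^*=z_{F^*}$ by Proposition 2. The density $p_{z^*}$ vanishes wherever $r_{z^*}\ge\varepsilon$. Hence $E^*\{r_{z_{F^*}}<\varepsilon\}=1$, and $E^*$ is an $\varepsilon$-MFE with in-flow in $\mathcal P_{m,G}$. $\square$

## Appendix D: Proofs of Proposition 4 and Corollary 1

Put $F_n=\mathcal F(E_n)$ and $z_n=z_{F_n}$. Every sequence of probability measures on a compact metric space has a weakly convergent subsequence (Billingsley 1999). Since $\mathcal K$ is also compact, we may assume that $E_n\Rightarrow E$ and $z_n\to z$. The $(x,t_a)$-marginal of $E$ is $m$, and $F_n\Rightarrow F:=\mathcal F(E)$.

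Proposition 1 gives $z=\mathcal U(z,F)$, so $z=z_F$. Since $r_{z_n}\to r_z$ uniformly,

$$
\int(r_z-\varepsilon)_+\,dE=\lim_{n\to\infty}\int(r_{z_n}-\varepsilon_n)_+\,dE_n=0 .
$$

Thus $E$ is an $\varepsilon$-MFE, which proves Proposition 4.

For the corollary, choose a sequence $(t_k)_{k\ge1}$ dense in $\mathcal T_d$. In Appendix C, replace Lebesgue measure on $\mathcal T_d$ by $\sum_k2^{-k}\delta_{t_k}$. This measure charges every nonempty relatively open set, so Assumption 2 is not needed. Assumption 1 served only to bound the density of $F_z$. We therefore obtain a $(1/n)$-MFE for every $n$, and Proposition 4 gives an MFE. $\square$

## Appendix E: Proof of Proposition 5

Fix $\kappa>0$ and replace $w_z$ by $w_z^\kappa$ in the definition of $p_z$ in (7). Appendix C applies unchanged. It gives an $\varepsilon$-MFE $E_\kappa$ whose in-flow $F_\kappa$ lies in some $\mathcal P_{m,G}$. We estimate its density $p_z$, where $z=z_{F_\kappa}$.

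Let $\delta=\min\{\varepsilon/L,\ell\}$ and $g(s)=(1-s/\delta)_+^\kappa$. Given $(x,t_a)$, let $t^*$ minimize the cost, and write $\mathcal T_d=[t^*-b,\,t^*+b']$ with $b+b'=\ell$. Then

$$
r_z(t,x,t_a)\le L|t-t^*|\le\varepsilon|t-t^*|/\delta .
$$

Since $g$ is nonincreasing and $\ell\ge\delta$,

$$
\int_{\mathcal T_d}w_z^\kappa\,dt\ \ge\ \int_0^bg+\int_0^{b'}g\ \ge\ \int_0^\ell g=\frac{\delta}{1+\kappa}. \tag{8}
$$

As $w_z^\kappa\le1$, we get $p_z\le(1+\kappa)/\delta$. Hence $F_\kappa\le(1+\kappa)G\lambda_2$ with $G=M_m/\delta$.

Under the additional hypothesis, we can choose $t^*$ with $b,b'\ge\delta=\varepsilon/L$. The middle expression in (8) then equals $2\delta/(1+\kappa)$, and the same bound holds with $G=M_mL/(2\varepsilon)$.

Finally, take $\kappa=1/n$. By Proposition 4, a subsequence of $(E_{1/n})$ converges weakly to an $\varepsilon$-MFE. Its in-flow $F$ satisfies $\int\phi\,dF\le G\int\phi\,d\lambda_2$ for every continuous $\phi\ge0$ on $\mathcal T_d\times\mathcal X$. By regularity of finite Borel measures, $F\le G\lambda_2$. $\square$
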